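\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Extended Krylov Time Stepping for Linear Hamiltonian Systems\\ without Error Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restarting the Hamiltonian extended Krylov subspace (HEKS) approximation of $\exp(hH)u$ after every time step gives an integrator for $\dot u=Hu$ whose local errors add up. We show that this accumulation can be avoided altogether. From the Ritz values of one HEKS run, or from other nodes, we construct real Laurent polynomials that depend quasi-periodically on the step number. Each advances the solution by $2h$, with no more products and solves than two HEKS steps and with no inner products. If a contour estimate of the relative error of one step is at most $1/100$ on a spectral set of $H$, then in exact arithmetic the relative error of the propagator stays below a constant multiple of this estimate \emph{for all time}. The same then holds for its deviation from symplecticity. For polynomial steps and spectra in a symmetric imaginary interval, the construction is optimal up to powers of the degree, provided that the degree resolves the step and the step is not small. The least error attainable over $N$ steps is then $\min\{NE,\sqrt E\}$ up to such factors, where $E$ is the least error of one step. We also show that real explicit Runge--Kutta schemes with step-dependent coefficients can have relative error $O(h^k)$ uniformly in time on all linear autonomous systems if and only if they may use $2k$ stages.
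\end{abstract}

\section{Introduction}
Let $H\in\R^{2n\times 2n}$ be a large Hamiltonian matrix, so that $J_nH$ is symmetric for $J_n=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$. We want to follow the solution $e^{tH}u$ of $\dot u=Hu$ over an unlimited time span. Each step should compute the next approximation from the current one by a fixed number of products with $H$ and, if $H$ is nonsingular, of linear solves with $H$.

Extended Krylov subspaces
\[
\cK_{r,s}=\operatorname{range}\{H^{-2s}u,\ldots,H^{-1}u,u,Hu,\ldots,H^{2r-1}u\}
\]
were introduced for matrix functions in \cite{DK98}. Benner, Fa\ss bender and Senn \cite{BFS22} showed that for $r=s$ or $r=s+1$ a basis $S$ of $\cK_{r,s}$ with $S^TJ_nS=J_{r+s}$ can be generated by short recurrences. This is the HEKS algorithm. The case $s=0$ is the Hamiltonian Lanczos method \cite{BF97}. Either method yields
\begin{equation}\label{eq:heks}
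e^{hH}u\approx\widehat u=Se^{h\widetilde H}S^+u,\qquad S^+=J_{r+s}^TS^TJ_n,\qquad\widetilde H=S^+HS,
\end{equation}
with a small Hamiltonian matrix $\widetilde H$. A main reason for preserving this structure is the hope for good long-time behaviour when \eqref{eq:heks} is repeated step after step.

This hope is met only in part. Such projections conserve the energy of a linear system, but the step is in general not symplectic, because $S$ depends on $u$ \cite{EK19}. In \cite{LC19} it is observed that restarting destroys further first integrals and that the global error grows linearly. Even symplectic integrators have linear error growth on integrable problems \cite{CH95,HLW06}. This includes the explicit splitting methods for separable linear systems \cite{BCM08}. With the standard bounds for Krylov and Chebyshev steps \cite{HL97,Saad92,TK84}, an accuracy $\varepsilon$ over $N$ steps calls for a local tolerance $\varepsilon/N$, so the work per step tends to infinity with $N$. One long Chebyshev expansion avoids this, but it needs a separate accumulated sum for every output time.

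The main result of this paper is that \emph{the errors need not accumulate at all}. We construct steps $u_{k+1}=p_{t_k}(H)u_k$ of length $2h$, each at most as expensive in products and solves as two HEKS steps. The coefficients of $p_t$ are periodic in an angle $t$, which is advanced by the golden rotation. If a contour estimate $\delta$ of the relative error of a single step is at most $1/100$ on a spectral set of $H$, then in exact arithmetic
\[
p_{t_{N-1}}(H)\cdots p_{t_0}(H)=e^{2NhH}(I+E_N),\qquad\|E_N\|\le100\,\kappa\,\delta\quad\text{for all }N,
\]
where $\kappa$ is the constant of the spectral set. Thus the phases, the symplectic form and the first integrals are all free of drift. The matrix $H$ may be nonnormal and its energy may be indefinite. For positive definite energy and a moderate step size, and if the first step is accurate enough in each mode, the error never exceeds $1000\sqrt{2r}$ times the \emph{actual} error of the first HEKS step. We also prove lower bounds. They determine the best long-time accuracy of polynomial Krylov time stepping on imaginary intervals up to powers of the degree, and they give an exact order barrier.

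Several earlier ideas are related to ours. Methods with an effective order \cite{But69} and error inhibiting schemes \cite{DG17} keep finitely many terms of the local error from accumulating; here this is achieved for the whole local error. Pseudo-symplectic methods \cite{AC98} postpone the drift of explicit schemes. Evenly distributed parameter sequences have long been used to control the partial products of Richardson's iteration \cite{LF71,Rei91}, and our summation over a rotation is the classical small divisor argument. The fact that an average of approximations with error $\varepsilon$ can have error $\varepsilon^2$ is exploited in quantum algorithms \cite{Cam17,MR25}; our lower bound uses such an average in the opposite direction. We know of no earlier one-step method with bounded work per step whose error stays small for all time on a whole interval of frequencies.

Section \ref{sec:prelim} collects some facts used later, and Section \ref{sec:idea} explains the idea of the construction. The error bounds are stated in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:alg} gives the algorithm and its cost, and Section \ref{sec:ex} contains two examples. The constructive proof of the main theorem is in Appendix \ref{app:A}, and the comparison with the first HEKS step is in Appendix \ref{app:B}.

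\section{Preliminaries}\label{sec:prelim}
We write $\cP_m$ for the real polynomials of degree at most $m$. The following facts will be used.
\begin{enumerate}
\item If $H$ is Hamiltonian, then $e^{tH}$ is symplectic.

\item Let $H=J_nK$ with $K$ symmetric positive definite. Then $H$ is skew-adjoint for $\langle x,y\rangle_K=y^TKx$. Its eigenvalues are $\pm i\omega_j$ with distinct \emph{frequencies} $\omega_j>0$. The spectral projectors $\Pi_j$ of $H^2$ are $K$-orthogonal. If $y(-i\omega_j)=\overline{y(i\omega_j)}$, then
\begin{equation}\label{eq:modal}
\|y(H)\Pi_ju\|_K=|y(i\omega_j)|\,\|\Pi_ju\|_K .
\end{equation}

\item A compact set $\Sigma$ containing the spectrum of $H$ is a \emph{$\kappa$-spectral set}, for a given induced norm, if $\|y(H)\|\le\kappa\max_\Sigma|y|$ for all $y$ holomorphic near $\Sigma$. In the $2$-norm, the disc $|z|\le\|H\|_2$ has $\kappa=1$ (von Neumann's inequality), and the field of values has $\kappa\le1+\sqrt2$ \cite{CP17}. For diagonalizable $H$ one may take the spectrum, with $\kappa$ the condition number of an eigenvector matrix.

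\item Let $R>0$ and $c\in\R$ with $|c|<R^2$. The map $z=\zeta-c/\zeta$ takes $|\zeta|=R$ to an ellipse $\Gamma$ (a circle if $c=0$) and takes $|\zeta|>R$ conformally to its exterior. Let $\Omega$ be the interior of $\Gamma$. For a function $y=\sum_{j\in\mathbb Z}y_j\zeta^j$ on $\Gamma$ put
\[
\|y\|_\Gamma=\sum_{j}|y_j|R^j .
\]
This norm is submultiplicative and dominates $\max_\Gamma|y|$. Let $F(t)$ be the value of $y$ at $\zeta=Re^{it}$, and let $L>0$. Since $\sum_j(1+j^2/L^2)^{-1}\le1+\pi L$, the Cauchy--Schwarz inequality and Parseval's identity give, for smooth $F$,
\begin{equation}\label{eq:carlson}
\|y\|_\Gamma^2\le\frac{1+\pi L}{2\pi}\int_{-\pi}^{\pi}\big(|F|^2+L^{-2}|F'|^2\big)\,dt .
\end{equation}

\item Let $\cA$ be the real Banach algebra of functions $y$ that are holomorphic in $\Omega$, continuous on $\overline\Omega$ and real on the real axis, with $\|y\|_\Gamma<\infty$. For $y\in\cA$ and $j\ge1$ we have $y_{-j}=(-c)^jy_j$. This is clear for $c=0$, and otherwise follows from the invariance of $z$ under $\zeta\mapsto-c/\zeta$. Hence $\|y\|_\Gamma\le2\sum_{j\ge0}|y_j|R^j$.

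\item Let $v$ be a real monic polynomial with all zeros in $\Omega$. Every $y\in\cA$ can be written uniquely as $y=v\,Q_vy+I_vy$, where $Q_vy\in\cA$ and $I_vy$ is a real polynomial of degree less than $\deg v$, the Hermite interpolant. The function $(I_vy)/v$ is holomorphic on and outside $\Gamma$ and vanishes at infinity, so it contains only negative powers of $\zeta$. Thus $Q_vy$ and $y/v$ have the same coefficients for $j\ge0$, and item 5 gives
\begin{equation}\label{eq:div}
\|Q_vy\|_\Gamma\le2\|y/v\|_\Gamma .
\end{equation}
\end{enumerate}

\section{Idea of the Construction}\label{sec:idea}
We first recall what one HEKS step does. Let $r\ge1$ and $0\le s\le r$, put $m=2(r+s)$ and $d=2s$, and assume that the basis $S\in\R^{2n\times m}$ exists. Set
\[
w(z)=\det(zI-\widetilde H),\qquad g(z)=z^de^{hz},\qquad\varrho=w(H)H^{-d}u .
\]
The following interpolation property is standard, see \cite{Saad92} for the polynomial case.

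\begin{lemma}\label{lem:first}
The approximation \eqref{eq:heks} satisfies $e^{hH}u-\widehat u=(Q_wg)(H)\varrho$. If $H=J_nK$ with $K$ positive definite and all frequencies at most $b$, then $w(z)=\prod_{j=1}^{r+s}(z^2+\theta_j^2)$ with $0<\theta_j\le b$.
\end{lemma}
\begin{proof}
Let $x=H^{-d}u$. Then $\cK_{r,s}=\{y(H)x:y\in\cP_{m-1}\}$, and $SS^+$ is the identity on this space. By induction, $S^+H^jx=\widetilde H^jS^+x$ for $0\le j\le m$. As $w(\widetilde H)=0$, we get
\[
\widehat u=Sg(\widetilde H)S^+x=S(I_wg)(\widetilde H)S^+x=(I_wg)(H)x .
\]
Subtracting this from $e^{hH}u=g(H)x$ gives the first claim. Moreover $S^+\varrho=w(\widetilde H)S^+x=0$, so $\varrho$ is $J$-orthogonal to $\cK_{r,s}$.

In the definite case $\widetilde H=J_{r+s}S^TKS$, so its eigenvalues are pairs $\pm i\theta_j$ with $\theta_j>0$. Write $w=(z^2+\theta_j^2)w_j$ and $y=w_j(H)x\neq0$. Since $Hy\in\cK_{r,s}$,
\[
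0=\varrho^TJ_nHy=-\langle(H^2+\theta_j^2)y,y\rangle_K=\|Hy\|_K^2-\theta_j^2\|y\|_K^2 .
\]
Hence $\theta_j\le b$.
\end{proof}

Choose an ellipse $\Gamma$ whose interior contains the zeros of $w$, and define
\begin{equation}\label{eq:delta}
\beta=\|g/w\|_\Gamma,\qquad\delta(z)=\beta\,|w(z)/g(z)|,
\end{equation}
with $\delta(0)=\infty$ if $d>0$. The HEKS step applies the Laurent polynomial $z^{-d}I_wg$. By \eqref{eq:div}, its relative error as an approximation of $e^{hz}$ is at most $2\delta(z)$ for $z\in\Omega$. This is a form of the usual contour estimate for the error of one step.

Now consider steps $p_0,p_1,\ldots$ of length $2h$. The logarithm of the ratio between the numerical and the exact propagator is $\sum_k\log(p_k(z)e^{-2hz})$. For this sum to stay bounded, its terms must have mean zero, identically in $z$. These are infinitely many conditions on polynomials of fixed degree. We meet them in three stages.
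\begin{enumerate}
\item We look for steps of the form
\begin{equation}\label{eq:ansatz}
p_t(z)=z^{-2d}\big(g(z)-\lambda w(z)Z(e^{it},z)\big)\big(g(z)-\lambda w(z)Z(e^{-it},z)\big),
\end{equation}
where $\lambda>0$ and $Z(a,z)$ is a power series in $a$ without constant term. Where $\lambda w/g$ is small, $\log(p_te^{-2hz})$ is then a cosine series in $t$ without constant term, whatever the coefficients of $Z$ are.
\item The two factors in \eqref{eq:ansatz} need not be polynomials in $z$. We choose $Z$ so that their product is a polynomial of degree $2m$. This is a quadratic equation for $Z$, and it can be solved by a contraction when $\lambda=20\beta$.
\item We sample $t$ along a rotation by a badly approximable angle. The partial sums of the cosine series are then bounded.
\end{enumerate}

\section{The Global Error for a Hamiltonian Matrix $H$}\label{sec:upper}
The construction does not depend on where the nodes come from. So let $h>0$, let $0\le d<m$ be integers, let $g=z^de^{hz}$, and let $w$ be any real monic polynomial of degree $m$ with zeros in $\Omega$. Define $\beta$ and $\delta$ by \eqref{eq:delta}, and put
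\[
\gamma=\tfrac12(\sqrt5-1),\qquad t_k=(2k+1)\pi\gamma,\quad k=0,1,\ldots
\]

\begin{theorem}\label{thm:main}
There are Laurent polynomials $p_t\in z^{-2d}\cP_{2m}$, whose coefficients are real-analytic $2\pi$-periodic functions of $t\in\R$, such that
\[
\chi_N(z)=e^{-2Nhz}\,p_{t_{N-1}}(z)\cdots p_{t_0}(z)
\]
satisfies
\[
|\chi_N(z)-1|\le100\,\delta(z)
\]
for all $N\ge1$ and all $z\in\Omega$ with $\delta(z)\le1/100$.
\end{theorem}
\begin{proof}
The polynomials are constructed in Appendix \ref{app:A}.
\end{proof}

We write $M_N=p_{t_{N-1}}(H)\cdots p_{t_0}(H)$ for the numerical propagator and $u_N=M_Nu$ for the numerical solution at time $2Nh$.

\begin{theorem}\label{thm:matrix}
Let $\Sigma\subset\Omega$ be a $\kappa$-spectral set for $H$ with $\delta_\Sigma=\max_\Sigma\delta\le1/100$. Then for all $N\ge1$
\begin{equation}\label{eq:back}
M_N=e^{2NhH}(I+E_N),\qquad\|E_N\|\le100\,\kappa\,\delta_\Sigma,
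\end{equation}
and, with $\varrho=w(H)H^{-d}u$,
\begin{equation}\label{eq:res}
\|u_N-e^{2NhH}u\|\le100\,\kappa\,\beta\,\|e^{(2N-1)hH}\varrho\| .
\end{equation}
If $H$ is Hamiltonian, then also $\|M_N^TJ_nM_N-J_n\|_2\le2\|E_N\|_2+\|E_N\|_2^2$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:main} gives \eqref{eq:back} with $E_N=\chi_N(H)-I$. Let $B_N=(\chi_N-1)g/w$. By the same theorem, $|B_N|\le100\beta$ wherever $0<\delta\le1/100$. This includes a punctured neighbourhood of each zero of $w$ in $\Sigma$. Hence $B_N$ is holomorphic near $\Sigma$ and $\|B_N(H)\|\le100\kappa\beta$. Now \eqref{eq:res} follows from
\[
u_N-e^{2NhH}u=B_N(H)e^{(2N-1)hH}\varrho .
\]
Finally, $M_N^TJ_nM_N=(I+E_N)^TJ_n(I+E_N)$ because $e^{2NhH}$ is symplectic.
\end{proof}

By Lemma \ref{lem:first} and \eqref{eq:div}, the bound \eqref{eq:res} with $2$ in place of $100$ is what one obtains for one HEKS step followed by \emph{exact} integration. By \eqref{eq:back}, every $u_N$ is the exact solution for the initial vector $(I+E_N)u$. So any first integral that is Lipschitz continuous on bounded sets is conserved up to $O(\kappa\delta_\Sigma)$ for all time, even if the solution grows exponentially.

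The hypothesis of Theorem \ref{thm:matrix} can be met for every matrix, and no breakdown can occur when the nodes are prescribed.

\begin{corollary}\label{cor:any}
Let $\|hH\|_2\le\tau$ and $e^\tau(e\tau/m)^m\le1/100$. There are $p_t\in\cP_{2m}$, depending only on $h$ and $m$, for which \eqref{eq:back} holds with $\|E_N\|_2\le100\,e^\tau(e\tau/m)^m$ for all $N$.
\end{corollary}
\begin{proof}
Take $d=0$, $w=z^m$, and let $\Gamma$ be the circle of radius $m/h$. Then $\beta=(eh/m)^m$ and
\begin{equation}\label{eq:taylor}
\delta(z)=(eh|z|/m)^m|e^{-hz}| .
\end{equation}
The hypothesis implies $\tau<m$. Apply Theorem \ref{thm:matrix} to the disc $|z|\le\tau/h$, with $\kappa=1$.
\end{proof}

For definite energy and Ritz nodes, the comparison can be made with the true error of the first step.

\begin{theorem}\label{thm:definite}
Let $H=J_nK$ with $K$ positive definite and all frequencies at most $b$. Let $r\ge1$, $0\le s\le r$ and $hb\le r/6$. Let $\widehat u$, $m$, $d$ and $w$ come from one step \eqref{eq:heks}, as in Section \ref{sec:idea}, and put $C=1000\sqrt{2r}$. Assume that
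\begin{equation}\label{eq:each}
\|\Pi_j(\widehat u-e^{hH}u)\|_K\le C^{-1}\|\Pi_ju\|_K\quad\text{for all }j .
\end{equation}
Then, for a suitable circle $\Gamma$,
\[
\|u_N-e^{2NhH}u\|_K\le C\,\|\widehat u-e^{hH}u\|_K\qquad\text{for all }N\ge1 .
\]
The same inequality holds for each modal component separately.
\end{theorem}
\begin{proof}
In Appendix \ref{app:B} we find a circle of radius at least $10b$ such that
\begin{equation}\label{eq:compare}
\beta\le10\sqrt{2r}\,|(Q_wg)(z)|\qquad\text{for }|z|\le b .
\end{equation}
If $\Pi_ju=0$, both modal errors vanish. Otherwise let $\varepsilon_j=\|\Pi_j(\widehat u-e^{hH}u)\|_K/\|\Pi_ju\|_K$. By Lemma \ref{lem:first} and \eqref{eq:modal}, $\varepsilon_j$ is the value of $|(Q_wg)\,w/g|$ at $i\omega_j$. Hence $\delta(i\omega_j)\le10\sqrt{2r}\,\varepsilon_j\le1/100$, and Theorem \ref{thm:main} gives $|\chi_N(i\omega_j)-1|\le C\varepsilon_j$. By \eqref{eq:modal} this is the modal inequality. Square it and sum over $j$.
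\end{proof}

\section{Lower Bounds for the Global Error}\label{sec:lower}
A single step from $z^{-2d}\cP_{2m}$ can be much more accurate than $p_t$. By \eqref{eq:div}, the Hermite interpolant $p=z^{-2d}I_{w^2}(g^2)$ satisfies
\begin{equation}\label{eq:hermite}
|p(z)e^{-2hz}-1|\le2\delta(z)^2 .
\end{equation}
So we have given up half of the correct digits of one step in order to keep the other half forever. We now show that this price has to be paid.

Let $\cV$ be a real linear space of functions on a set $\Sigma$, let $f$ be a function without zeros on $\Sigma$, and let
\[
E=\inf_{p\in\cV}\ \sup_\Sigma|p/f-1|
\]
be the least relative error of one step.

\begin{lemma}\label{lem:sqrt}
For $p_0,\ldots,p_{N-1}\in\cV$ and $\chi_k=p_{k-1}\cdots p_0/f^k$ we have
\[
\max_{k\le N}\ \sup_\Sigma|\chi_k-1|\ge\min\big\{NE/2,\ \sqrt{E/8}\big\} .
\]
\end{lemma}
\begin{proof}
Let $\varepsilon(z)=\max_{k\le N}|\chi_k(z)-1|$. As $E\le1$, we may assume that $\varepsilon(z)\le1/2$ on $\Sigma$. We have
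\[
\frac{p_k}{f}-1=(\chi_{k+1}-\chi_k)+\frac{(\chi_{k+1}-\chi_k)(1-\chi_k)}{\chi_k} .
\]
The first term telescopes, and the second has modulus at most $4\varepsilon(z)^2$. So the mean $\overline p_N=\frac1N\sum_{k<N}p_k\in\cV$ satisfies
\begin{equation}\label{eq:mean}
|\overline p_N(z)/f(z)-1|\le\varepsilon(z)/N+4\varepsilon(z)^2 .
\end{equation}
The supremum of one of the two terms on the right must be at least $E/2$.
\end{proof}

The lemma applies to extended Krylov spaces of any shape, and the $p_k$ may depend on $H$ and $u$ in any way. For polynomial steps and imaginary spectra it matches Theorem \ref{thm:main}. For $0<\tau<m$ put
\[
q=\exp\Big(\sqrt{m^2-\tau^2}-m\arcosh(m/\tau)\Big).
\]

\begin{theorem}\label{thm:law}
Let $\tau=hb<m$ and $600\sqrt m\,q\le1$.
\begin{itemize}
\item[(a)] For every $N$ there are $p_0,\ldots,p_{N-1}\in\cP_{2m}$ with the following property. For every $H=J_nK$ with $K$ positive definite and all frequencies at most $b$, and every $u_0$ with $\|u_0\|_K=1$, the iterates $u_{k+1}=p_k(H)u_k$ satisfy
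\[
\max_{k\le N}\|u_k-e^{2khH}u_0\|_K\le\min\big\{144\,m\,Nq^2,\ 600\sqrt m\,q\big\} .
\]
One infinite sequence $(p_k)$ attains the second bound for all $N$.
\item[(b)] There is such a pair $H,u_0$ with $n=2m+2$ for which every sequence with $u_{k+1}\in\operatorname{range}\{u_k,Hu_k,\ldots,H^{2m}u_k\}$ satisfies, for all $N$,
\[
\max_{k\le N}\|u_k-e^{2khH}u_0\|_K\ge\min\Big\{\frac{\tau Nq^2}{88\,m^2},\ \frac{\sqrt\tau\,q}{28\,m^{5/4}}\Big\} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take $d=0$, $c=b^2/4$ and $R=\frac b2e^\sigma$, where $\cosh\sigma=m/\tau$. Then $\Gamma$ is the curve $z=b\sinh(\sigma+it)$. Let $w=\zeta^m+(-c/\zeta)^m$. This is the monic Chebyshev polynomial of $[-ib,ib]$, and $|w|\le2(b/2)^m$ on that segment. A geometric series gives
\[
\|1/w\|_\Gamma\le(b/2)^{-m}e^{-m\sigma}/(1-e^{-2m\sigma}) .
\]
For $F(t)=\exp(\tau\sinh(\sigma+it))$ we have $|F|\le e^{\tau\sinh\sigma}$ and $|F'|\le m|F|$. So \eqref{eq:carlson} with $L=m$ gives $\|e^{hz}\|_\Gamma\le2.88\sqrt m\,e^{\tau\sinh\sigma}$. Since $e^{-m\sigma}\le q=e^{\tau\sinh\sigma-m\sigma}\le1/600$, we obtain $\delta\le6\sqrt m\,q\le1/100$ on $[-ib,ib]$. Theorem \ref{thm:main} and \eqref{eq:modal} give the second bound.

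If the first bound is the smaller one, then $72mNq^2\le1$. In that case use the polynomial \eqref{eq:hermite} in every step. Its error is at most $(1+72mq^2)^N-1\le144mNq^2$.

(b) Let $E$ be the least error of $\cP_{2m}$ for $f=e^{2hz}$ on $[-ib,ib]$, and let $\mathsf J_\nu$ denote the Bessel function. The Fourier coefficient of index $2m+1$ of $e^{2i\tau\cos t}-p(ib\cos t)$ has modulus $|\mathsf J_{2m+1}(2\tau)|$ for every $p\in\cP_{2m}$. Hence $E\ge|\mathsf J_{2m+1}(2\tau)|$.

We estimate this number by Watson's formula \cite[\S8.5]{Wat44}. For $\nu>0$ and $0<x\le1$ it can be written as
\[
\mathsf J_\nu(\nu x)=\frac1\pi\int_0^\pi\exp\Big(-\nu\Big[G(x_t)+(1-t\cot t)\sqrt{1-x_t^2}\Big]\Big)dt,\qquad x_t=\frac{x\sin t}{t},
\]
where $G(x)=\arcosh(1/x)-\sqrt{1-x^2}$. We have $|G'(x)|\le1/x$. So for $0<t\le1$ the bracket is at most
\[
G(x)+\log(t/\sin t)+1-t\cot t\le G(x)+t^2 .
\]
Integrating over $0\le t\le\nu^{-1/2}$, with $\nu=2m$ and $x=\tau/m$, gives $\mathsf J_{2m}(2\tau)\ge q^2/(5\sqrt{2m})$. The formula also shows that $\mathsf J_{2m+2}(2\tau)>0$. The three-term recurrence therefore yields
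\[
E\ge\mathsf J_{2m+1}(2\tau)\ge\frac{\tau}{2m+1}\,\mathsf J_{2m}(2\tau)>E':=\frac{\tau q^2}{22\,m^{3/2}} .
\]

For $0<\omega\le b$ consider the closed convex set $\{p\in\cP_{2m}:|p(i\omega)-e^{2ih\omega}|\le E'\}$. By symmetry and continuity, a common element of all these sets would have error at most $E'$ on $[-ib,ib]$, so there is none. Any $2m+1$ of the sets have a compact intersection. Hence finitely many have an empty intersection, and by Helly's theorem in $\R^{2m+1}$ this already holds for some $\omega_1,\ldots,\omega_n$ with $n=2m+2$. On $\Sigma=\{i\omega_1,\ldots,i\omega_n\}$ the least error of one step is thus at least $E'$.

Let $K=\operatorname{diag}(\omega_1,\ldots,\omega_n,\omega_1,\ldots,\omega_n)$, and choose $u_0$ with $\|\Pi_ju_0\|_K^2=1/n$ for all $j$. Every admissible sequence has the form $u_{k+1}=p_k(H)u_k$ with $p_k\in\cP_{2m}$. By \eqref{eq:modal}, its error at step $k$ is at least $n^{-1/2}\max_\Sigma|\chi_k-1|$. Lemma \ref{lem:sqrt} and $n\le4m$ finish the proof.
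\end{proof}

The proof shows that $\tau q^2/(22m^{3/2})<E\le72mq^2$. For $\tau\ge1$, the least worst-case error over $N$ steps is therefore $\min\{NE,\sqrt E\}$ up to powers of $m$. Part (b) covers adaptive methods such as restarted Arnoldi and Hamiltonian Lanczos.

For small steps the barrier can be given exactly. Recall that the polynomials $p\in\cP_D$ with $p(0)=1$ are the stability functions of the real explicit Runge--Kutta schemes with $D$ stages, if no order conditions are imposed.

\begin{theorem}\label{thm:order}
Let $D,k\ge1$. There exist $p_0,p_1,\ldots\in\cP_D$ and constants $C,\rho>0$ with
\[
|e^{-Nz}p_{N-1}(z)\cdots p_0(z)-1|\le C|z|^k\qquad\text{for all }N\ge1\text{ and }|z|\le\rho
\]
if and only if $D\ge2k$.
\end{theorem}
\begin{proof}
If $D\ge2k$, use Theorem \ref{thm:main} and \eqref{eq:taylor} with $m=k$ and $h=1/2$.

Conversely, suppose that such a sequence exists with $D\le2k-1$. We may assume $C\rho^k\le1/2$. By \eqref{eq:mean} the means $\overline p_N$ are bounded on the disc, and a subsequence converges to some $\overline p\in\cP_D$ with $\overline p(z)=e^z+O(z^{2k})$. So $\overline p$ is the Taylor polynomial of degree $2k-1$, and $\overline p(\rho)<e^\rho$. On the other hand, all $p_j(\rho)$ are positive. The inequality of the arithmetic and geometric means gives $\overline p_N(\rho)\ge2^{-1/N}e^\rho$, and hence $\overline p(\rho)\ge e^\rho$. This is a contradiction.
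\end{proof}

Finally, the steps must vary aperiodically. The next statement covers every stationary or cyclic Runge--Kutta method, including the implicit symplectic ones.

\begin{proposition}\label{prop:finite}
Let $\Sigma\subset\C$ be a line segment of positive length, let $f=e^{2hz}$, and let $p_0,p_1,\ldots$ be taken from a finite set of rational functions without poles on $\Sigma$. Then $\sup_N\max_\Sigma|\chi_N-1|\ge1$.
\end{proposition}
\begin{proof}
Otherwise the principal logarithms $\Log\chi_N$ are uniformly bounded on $\Sigma$, with imaginary parts in $(-\pi/2,\pi/2)$. So $\Log\chi_{k+1}-\Log\chi_k=\Log(p_k/f)$. Let $y_1,\ldots,y_l$ be the functions that occur. Average over $k<N$, and pass to a subsequence along which their relative frequencies converge to $c_1,\ldots,c_l$. This gives $\sum_jc_j\Log(y_j/f)=0$ on $\Sigma$. Differentiation yields the identity of rational functions $\sum_jc_jy_j'/y_j=2h$. But the left side vanishes at infinity.
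\end{proof}

\section{The Algorithm}\label{sec:alg}
Algorithm \ref{alg} summarizes the method for Ritz nodes. If HEKS breaks down, or if its Ritz values do not give $\delta_\Sigma\le1/100$, line 1 can be replaced by the nodes of Corollary \ref{cor:any} or, in the definite case, of Theorem \ref{thm:law}(a), with $m$ large enough.

\begin{algorithm}[ht]
\caption{Extended Krylov time stepping without error growth}\label{alg}
\begin{algorithmic}[1]
\Require Hamiltonian matrix $H$, vector $u_0$, step size $h$, integers $r,s$
\Ensure approximations $u_k\approx e^{2khH}u_0$, $k=1,2,\ldots$
\State Run HEKS once from $u_0$; set $w(z)=\det(zI-\widetilde H)$, $d=2s$, $g=z^de^{hz}$
\State Choose $\Gamma$ and set $\lambda=20\|g/w\|_\Gamma$
\State Solve $Y=\Phi(Y)$, see \eqref{eq:Phi}, by iteration from $Y=0$ \Comment{scalar work only}
\State Form the polynomials $P_j$ in \eqref{eq:P} \Comment{scalar work only}
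\For{$k=0,1,2,\ldots$}
\State $p=z^{-2d}\big(P_0+2\sum_{j\ge1}P_j\cos(jt_k)\big)$
\State $u_{k+1}=p(H)u_k$
\EndFor
\end{algorithmic}
\end{algorithm}

One pass through the loop advances the time by $2h$. It involves the powers $H^{-4s},\ldots,H^{4r}$ and so requires
\begin{itemize}
\item $4r$ products with $H$,
\item $4s$ linear solves with $H$,
\item no inner products, and a number of stored vectors that is independent of $r$, $s$ and $k$.
\end{itemize}
Two HEKS steps need at least as many products and solves. An approximation at the intermediate time $(2k+1)h$ is $H^{-d}(I_wg)(H)u_k$. It uses the same powers, adds a relative error of at most $2\delta$, and is not fed back. In the definite case one may rescale the output $u_k$ to the initial energy. This conserves the energy exactly and at most doubles the error in the $K$-norm.

\begin{remark}\label{rem:precision}
The theorems assume exact coefficients. If each $p_{t_k}$ is known only up to a relative error $\eta$ on $\Sigma$, then $\chi_N$ acquires a factor that differs from $1$ by at most $(1+\eta)^N-1$. The iteration in line 3 contracts with factor $0.7$, and $\|P_j\|_\Gamma=O(2^{-j})$. So $O(\log(1/\eta))$ iterations and cosine terms suffice. This scalar work does not depend on $n$, and the number of products and solves does not depend on $\eta$. Rounding errors in the vector operations are not cancelled by the construction.
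\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Example 1}
The case $k=1$, $D=2$ of Theorem \ref{thm:order} has a solution in closed form. Fix $\lambda>1$, and let $\psi=\psi(t)$ solve Kepler's equation $\psi-\lambda^{-1}\sin\psi=t$. Put
\[
p_t(z)=1-2\lambda z\cos\psi+\lambda^2z^2 .
\]
For $|\lambda z|<1$ we have $\log p_t(z)=-2\sum_{j\ge1}(\lambda z)^j\cos(j\psi)/j$. Since $dt=(1-\lambda^{-1}\cos\psi)\,d\psi$, the mean of $\cos\psi$ over $t$ is $-1/(2\lambda)$, and the mean of $\cos j\psi$ is zero for $j\ge2$. So the mean of $\log p_t(z)$ is exactly $z$. The difference $\log p_t(z)-z$ is even and real-analytic in $t$, and it vanishes at $z=0$. Step 4 of Appendix \ref{app:A} now gives
\[
p_{t_{N-1}}(hH)\cdots p_{t_0}(hH)=e^{NhH}\big(I+O(h\|H\|_2)\big)
\]
for small $h\|H\|_2$, uniformly in $N$. The individual steps are not even consistent, yet the error never grows.

\subsection{Example 2}
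Take $\tau=10$ and $m=26$ in Theorem \ref{thm:law}, so that $q=e^{24}5^{-26}\approx1.8\cdot10^{-8}$. With $52$ products per step of length $20/b$, the relative error in the energy norm stays below $6\cdot10^{-5}$ forever, for every definite system with frequencies at most $b$. The bound for the stationary polynomial \eqref{eq:hermite} of the same degree is about $1.2\cdot10^{-12}N$. It is the better of the two bounds up to $N\approx5\cdot10^7$. By Proposition \ref{prop:finite}, the worst-case error of the stationary method eventually exceeds every level below $1$.

\section{Concluding Remarks}
For linear autonomous Hamiltonian systems, a fixed number of products and solves per step suffices to keep the error at the level of one HEKS step for all time, provided that this step is accurate enough on a spectral set. The symplectic form and the first integrals are then preserved to the same accuracy. The proof of Theorem \ref{thm:main} uses only that $g\in\cA$, so it applies equally to the powers of other matrix functions.

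The results concern truncation errors in exact arithmetic. The constants have not been optimized, and we report no floating-point experiments. By Theorem \ref{thm:law}, a gain of more than powers of $m$ over the best stationary polynomial of the same degree sets in only after roughly $E^{-1/2}$ steps. The cancellation relies on the fact that all steps commute, and we make no claim for nonlinear or time-dependent problems.

\appendix
\section{Derivation of the Step Polynomials}\label{app:A}
This appendix proves Theorem \ref{thm:main}. Throughout, $\lambda=20\beta$.

\subsection{Step 1: An algebra of series}
Let $\cB$ be the set of series $Y=\sum_{j\in\mathbb Z}Y_ja^j$ with $Y_j\in\cA$ and
\[
\|Y\|_\cB=\sum_j2^{|j|}\|Y_j\|_\Gamma<\infty .
\]
This is a commutative Banach algebra containing $\cA$, and $\|a\|_\cB=2$. The map $Y\mapsto Y^*=\sum_jY_{-j}a^j$ is an isometric automorphism. Let $\cB_+$ be the closed subalgebra of series without negative powers of $a$. For $X=X^*$ define
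\[
[X]_+=\tfrac12X_0+\sum_{j\ge1}X_ja^j\in\cB_+ .
\]
Then $[X]_++[X]_+^*=X$ and $\|[X]_+\|_\cB=\frac12\|X\|_\cB$. The operators $Q_w$ and $Q_{w^2}$ act on $\cB$ coefficient by coefficient. By \eqref{eq:div},
\begin{equation}\label{eq:small}
\|\lambda^{-1}Q_w(gX)\|_\cB\le\tfrac1{10}\|X\|_\cB\quad(X\in\cB),\qquad\|\lambda^{-2}Q_{w^2}(g^2)\|_\cB\le\tfrac1{200} .
\end{equation}

\subsection{Step 2: The quadratic equation}
For $Y\in\cB_+$ put $Z=a(1+Y)$ and
\begin{equation}\label{eq:Phi}
\Phi(Y)=\Big[\lambda^{-1}Q_w\big(g(Z+Z^*)\big)-\lambda^{-2}Q_{w^2}(g^2)-YY^*\Big]_+ .
\end{equation}
The expression in brackets is invariant under $*$. If $\|Y\|_\cB\le1/2$, then $\|Z\|_\cB\le3$, and \eqref{eq:small} gives
\[
\|\Phi(Y)\|_\cB\le\tfrac12\big(\tfrac6{10}+\tfrac1{200}+\tfrac14\big)<\tfrac12 .
\]
For two elements $Y,\widetilde Y$ of this ball we obtain in the same way
\[
\|\Phi(Y)-\Phi(\widetilde Y)\|_\cB\le\tfrac12\big(\tfrac4{10}+1\big)\|Y-\widetilde Y\|_\cB=0.7\,\|Y-\widetilde Y\|_\cB .
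\]
So $\Phi$ has a fixed point $Y$ in the ball. For this $Y$, the bracket in \eqref{eq:Phi} equals $Y+Y^*$. Since $ZZ^*=1+Y+Y^*+YY^*$, it follows that
\begin{equation}\label{eq:quad}
\lambda^2ZZ^*-\lambda Q_w\big(g(Z+Z^*)\big)+Q_{w^2}(g^2)=\lambda^2 .
\end{equation}
The series $Z$ contains only positive powers of $a$, and $\|Z\|_\cB\le3$.

\subsection{Step 3: The product is a polynomial}
Define
\begin{equation}\label{eq:P}
P=\sum_jP_ja^j=(g-\lambda wZ)(g-\lambda wZ^*)=g^2-\lambda wg(Z+Z^*)+\lambda^2w^2ZZ^* .
\end{equation}
By the uniqueness of division with remainder, $Q_{w^2}(wy)=Q_wy$ and $Q_{w^2}(w^2y)=y$ for $y\in\cA$. Hence \eqref{eq:quad} says that $Q_{w^2}P=\lambda^2$. In other words, $P_0-\lambda^2w^2$ and all $P_j$ with $j\ne0$ are real polynomials of degree less than $2m$. As $P=P^*$,
\[
p_t(z)=z^{-2d}P(e^{it},z)=z^{-2d}\Big(P_0(z)+2\sum_{j\ge1}P_j(z)\cos jt\Big)
\]
belongs to $z^{-2d}\cP_{2m}$ and has the form \eqref{eq:ansatz}. Its coefficients are real-analytic in $t$, because $\|P_j\|_\Gamma\le2^{-j}\|P\|_\cB$ and all norms on $\cP_{2m}$ are equivalent.

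\subsection{Step 4: Summation along the rotation}
Fix $z\in\Omega$ with $\delta=\delta(z)\le1/100$, and let $\xi=\lambda w(z)/g(z)$, so that $|\xi|=20\delta$. The scalar power series $\xi Z(\cdot,z)$ has no constant term, and the sum of the moduli of its coefficients, weighted by $2^j$, is at most $60\delta<1$. Expanding the logarithm gives
\[
\log\big(1-\xi Z(a,z)\big)=\sum_{j\ge1}L_ja^j,\qquad\sum_{j\ge1}2^j|L_j|\le-\log(1-60\delta) .
\]
By \eqref{eq:ansatz}, $p_t(z)e^{-2hz}=\exp\big(2\sum_{j\ge1}L_j\cos jt\big)$. With $\sum_{k<N}2\cos((2k+1)x)=\sin(2Nx)/\sin x$ we arrive at
\begin{equation}\label{eq:chi}
\chi_N(z)=\exp\Big(\sum_{j\ge1}L_j\,\frac{\sin(2Nj\pi\gamma)}{\sin(j\pi\gamma)}\Big).
\end{equation}
Let $l$ be the integer nearest to $j\gamma$. The product $(l-j\gamma)(l+j+j\gamma)=l^2+lj-j^2$ is a nonzero integer, and $0<l+j+j\gamma\le\frac12+\sqrt5\,j\le3j$. So $|l-j\gamma|\ge1/(3j)$, and
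\[
\frac1{|\sin(j\pi\gamma)|}\le\frac1{2|l-j\gamma|}\le\frac{3j}2\le\frac34\,2^j .
\]
The exponent in \eqref{eq:chi} therefore has modulus at most $-\frac34\log(1-60\delta)$, and
\[
|\chi_N(z)-1|\le(1-60\delta)^{-3/4}-1 .
\]
The right side is convex in $\delta$, vanishes at $\delta=0$, and equals $(5/2)^{3/4}-1<1$ at $\delta=1/100$. Hence it is at most $100\delta$. This proves Theorem \ref{thm:main}.\qed

\section{Comparison with the First HEKS Step}\label{app:B}
We prove \eqref{eq:compare} under the assumptions of Theorem \ref{thm:definite}. Let $\nu=2r\ge2$, so that $hb\le\nu/12$ and $r+s\le\nu$. By Lemma \ref{lem:first},
\[
\varphi(z):=\frac{g(z)}{w(z)}=e^{hz}z^{-\nu}\prod_{j=1}^{r+s}\big(1+\theta_j^2/z^2\big)^{-1},\qquad0<\theta_j\le b .
\]

\subsection{Step 1: A circle through the saddle point}
The function $R\mapsto hR+\sum_j2\theta_j^2/(R^2+\theta_j^2)$ is smaller than $\nu$ at $R=10b$ and larger than $\nu$ at $R=\nu/h\ge12b$. Choose $R\ge10b$ where it equals $\nu$, and let $\Gamma$ be the circle $|z|=R$. Then $x_j=\theta_j^2/R^2\le1/100$ and $0\le\nu-hR\le\nu/50$. We have
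\[
F(t):=\frac{\varphi(Re^{it})}{\varphi(R)}=\exp\big(\nu(e^{it}-1-it)+\Psi(t)\big),\qquad
\Psi(t)=(hR-\nu)(e^{it}-1)-\sum_j\log\frac{1+x_je^{-2it}}{1+x_j} .
\]
Here $\Psi(0)=0$, and $\Psi'(0)=0$ by the choice of $R$. Moreover,
\[
|\Psi''|\le\frac\nu{50}+\sum_j\frac{4x_j}{(1-x_j)^2}\le\frac\nu{16} .
\]
So $|\Psi'(t)|\le\nu|t|/16$ and $|\Psi(t)|\le\nu t^2/32$. For $|t|\le\pi$ we have $1-\cos t\ge t^2/5$. Therefore
\begin{equation}\label{eq:F}
|F|\le e^{-\nu t^2/6},\qquad|F'|\le\tfrac{17}{16}\nu|t|\,e^{-\nu t^2/6},\qquad
\big|F-e^{\nu(e^{it}-1-it)}\big|\le e^{-\nu t^2/6}-e^{-\nu t^2/5} .
\end{equation}
We write $A_x=\frac1{2\pi}\int_\R e^{-\nu t^2/x}\,dt=\sqrt{x/(4\pi\nu)}$.

\subsection{Step 2: An upper bound for $\beta$}
Apply \eqref{eq:carlson} with $L=\sqrt\nu$. By \eqref{eq:F} and $\nu\ge2$,
\[
\frac{\beta^2}{\varphi(R)^2}\le(1+\pi\sqrt\nu)\Big(1+\frac32\Big(\frac{17}{16}\Big)^2\Big)A_3\le5.1 .
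\]
Hence $\beta\le2.3\,\varphi(R)$.

\subsection{Step 3: A lower bound for $Q_wg$}
For $|z|\le b\le R/10$, Hermite's formula gives
\[
\frac{(Q_wg)(z)}{\varphi(R)}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{F(t)}{1-ze^{-it}/R}\,dt .
\]
The factor $(1-ze^{-it}/R)^{-1}$ differs from $1$ by at most $1/9$. Also
\[
\frac1{2\pi}\int_{-\pi}^\pi e^{\nu(e^{it}-1-it)}\,dt=\frac{\nu^\nu e^{-\nu}}{\nu!}\ge\frac1{e\sqrt\nu} .
\]
Together with \eqref{eq:F} this yields
\[
\frac{|(Q_wg)(z)|}{\varphi(R)}\ge\frac1{e\sqrt\nu}-(A_6-A_5)-\frac{A_6}9\ge\frac{0.3678-0.0603-0.0768}{\sqrt\nu}\ge\frac{0.23}{\sqrt\nu} .
\]
With Step 2 we obtain $\beta\le10\sqrt\nu\,|(Q_wg)(z)|$, which is \eqref{eq:compare}.\qed

\end{document}
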